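\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vres}{v_\mathrm{res}}
\newcommand{\vthr}{v_\mathrm{thr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\EqRef}[1]{Eq.~\eqref{#1}}

\begin{document}

\title{Minimal Markovian embedding of the finite-size noise of integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the stochastic Fokker-Planck description of a finite population of spiking neurons, fluctuations are fed by a colored noise with a known stationary spectrum. Simulations generate this noise from a few Ornstein-Uhlenbeck variables. We find the asymptotics of the smallest number $d(\eps)$ of such variables that reproduces the spectrum with relative error $\eps$ at all frequencies. The neurons are one-dimensional integrate-and-fire models with finite threshold and reset and stationary white-noise input. If there is no refractory period and the restoring drift grows regularly as $|v|^\alpha$ at hyperpolarized potentials, then $d(\eps)=\frac{2}{\pi^2(1+\alpha)}L\log L+O(L)$, where $L=\log(1/\eps)$. The leading constant does not depend on input, threshold or reset. It is $1/\pi^2$ for the leaky neuron and twice that for the perfect integrator. A refractory period changes the growth to $L^2$, with an explicit constant. For suprathreshold neurons whose input noise is sent to zero first, $d(\eps)$ stays bounded and is asymptotic to $2/(\pi\eps)$.
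\end{abstract}

\maketitle

\paragraph{Memory and auxiliary variables. ---}

A noise with memory can often be produced from a few Markovian variables. Such an embedding makes a generalized Langevin equation or an open quantum system local in time, and its dimension sets the cost of a simulation \cite{Huang}. The same device is used for spiking neurons \cite{Vellmer}. A population of $N$ neurons fires at a fluctuating rate \cite{Brunel}, and the fluctuation enters the Fokker-Planck equation as a source $\eta(t)$ at the reset potential \cite{Mattia}. Vinci, Benzi and Mattia \cite{Vinci} derived the stationary spectrum of $\eta$. They found that two Ornstein-Uhlenbeck (OU) variables, matched at three frequencies, fit it well.

How fast can the fit improve as variables are added, and which property of the neuron decides this? In this Letter we answer both questions for white-noise-driven integrate-and-fire neurons, with matching upper and lower bounds. Without refractoriness, the leading cost of high accuracy depends only on the growth exponent of the leak.

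\paragraph{Integrate-and-fire neurons and their finite-size noise. ---}

The membrane potential obeys
\begin{equation}
dV=[F(V)+\mu]\,dt+\sigma\,dW ,
\end{equation}
with constant $\mu$ and $\sigma>0$, and $F\in C^2$. On reaching $\vthr<\infty$ the neuron fires. It restarts from a finite $\vres<\vthr$ after a refractory period $\tau_0\ge0$. We assume that the neuron has a \emph{leak exponent} $\alpha$, in one of the following senses.
\begin{itemize}
\item $\alpha=0$: $F+\mu$ is a positive constant for all sufficiently negative $v$.
\item $0<\alpha<\infty$: as $v\to-\infty$, $F+\mu$ lies between two positive multiples of $|v|^\alpha$, and $F^{(k)}=O(|v|^{\alpha-k})$ for $k=1,2$.
\item $\alpha=\infty$: there is a reflecting barrier below $\vres$.
\end{itemize}
The perfect integrator with $\mu>0$ has $\alpha=0$. The leaky and exponential neurons have $\alpha=1$, and the quadratic neuron has $\alpha=2$.

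Let $T$ be the inter-spike interval (ISI), with $\nu_0=1/\langle T\rangle$ and $\rho(s)=\langle e^{-sT}\rangle$. In units of the Poisson level $\nu_0/N$, the spectrum in Eq.~(9) of \cite{Vinci} is
\begin{equation}
S(\omega)=1-|r(i\omega)|^2,\qquad r(s)=\frac{(s+\nu_0)\rho(s)-\nu_0}{\nu_0\rho(s)+s-\nu_0}.
\label{eq:S}
\end{equation}

\paragraph{How many variables are needed? ---}

An \emph{embedding of dimension $d$} is any stationary system
\begin{equation}
d\vec u=\mathbf A\vec u\,dt+\mathbf B\,d\vec W,\qquad \eta\,dt=\sqrt{\nu_0/N}\,\big(\vec c\cdot\vec u\,dt+\vec e\cdot d\vec W\big),
\end{equation}
with $\vec u\in\mathbb R^d$, a stable matrix $\mathbf A$, and any number of Wiener processes. Its normalized spectrum $R$ is a bounded nonnegative rational function of $\omega^2$ of degree at most $d$. Conversely, every such function is realized with a single Wiener process, by spectral factorization.

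Let $d(\eps)$ be the smallest dimension for which $|R/S-1|\le\eps$ can hold at all frequencies. In the linear theory of \cite{Vinci}, the rate spectrum of a coupled network is that of $\eta$ times a squared transfer function. It therefore inherits the same relative error at every coupling. Throughout, $L=\log(1/\eps)$.

\begin{theorem}\label{th:main}
For a fixed neuron with $\tau_0=0$ and leak exponent $\alpha\in[0,\infty]$, as $\eps\to0$,
\begin{equation}
d(\eps)=\frac{2}{\pi^2(1+\alpha)}\,L\log L+O(L).
\label{eq:main}
\end{equation}
\end{theorem}

For the leaky neuron, no finite embedding is therefore exact, and the best error with $d$ variables is $\exp[-(\pi^2+o(1))\,d/\log d]$.

The proof divides the relaxation rates of the neuron into three bands. Put $\kappa=2\alpha/(1+\alpha)$. There are only $O(L)$ rates below $L^\kappa$, and they can be kept one by one. Rates above order $L^2$ are filtered out by diffusion from reset to threshold. Each $e$-fold of the band in between costs $L/\pi^2$ variables, and this band spans $(2-\kappa)\log L$ $e$-folds.

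We choose the time unit so that $\nu_0=1$. ``The axis'' is the line $s=i\omega$. The letters $c,C$ denote positive constants that may depend on the neuron but not on $\eps$, and $\eps$ is taken small.

\paragraph{Relaxation rates of a single neuron. ---}

Set $x=\sqrt2(\vthr-v)/\sigma$, so that the reset is at $a=\sqrt2(\vthr-\vres)/\sigma$. Let $w=(F+\mu)/(\sqrt2\sigma)$ and $\Phi(x)=\int_0^xw$. Conjugation by $e^{\Phi}$ turns minus the backward generator into
\begin{equation}
H=(-\partial_x+w)(\partial_x+w)=-\partial_x^2+U,\qquad U=w^2-w' .
\end{equation}
We impose a Dirichlet condition at $0$, and $\psi'+w\psi=0$ at the barrier if there is one. The spectrum of $H$ starts at some $\lambda_0>0$. Indeed, $H\ge0$, any essential spectrum lies above $\liminf U>0$, and the only candidate zero mode $e^{-\Phi}$ does not vanish at $0$.

We use the following standard facts of Weyl-Titchmarsh theory \cite{Teschl}. Let $\theta(x,\lambda)$ and $\phi(x,\lambda)$ solve $-\psi''+U\psi=\lambda\psi$ with $(\psi,\psi')=(1,0)$ and $(0,1)$ at $x=0$. At $x=a$ they are entire in $\lambda$ and are $O(e^{a\sqrt{|\lambda|}})$. There is a positive measure $\mm$ on $[\lambda_0,\infty)$, with $\int\lambda^{-2}d\mm<\infty$, such that $f\mapsto\hat f(\lambda)=\int f\phi(\cdot,\lambda)\,dx$ is unitary onto $L^2(\mm)$ and diagonalizes $H$. The solution at $\lambda=-s$ that equals $1$ at $0$ and is square integrable (or satisfies the barrier condition) is
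\begin{equation}
\psi(x,s)=\theta(x,-s)+m(s)\phi(x,-s),\qquad m(s)=m(0)-\int\frac{s\,d\mm(\lambda)}{\lambda(\lambda+s)} .
\label{eq:weyl}
\end{equation}
Moreover, $\psi'/\psi=-\sqrt s+O(|s|^{-1/2})$ uniformly on $[0,a]$ as $s\to\infty$ with $\mathrm{Re}\,s\ge0$. Finally, $k\phi(a,k^2)=\sin ak+O(1/|k|)$ for large $k$ with $|\mathrm{Im}\,k|\le1$.

The Laplace transform of the passage time from $x$ to threshold is a bounded solution of the backward equation, so it equals $e^{\Phi}\psi$. Hence $\rho$ is analytic off $(-\infty,-\lambda_0]$, and
\begin{equation}
\rho(s)=e^{-s\tau_0+\Phi(a)}\psi(a,s)=e^{-s\tau_0+\Phi(a)-a\sqrt s}\,[1+O(|s|^{-1/2})]\qquad(\mathrm{Re}\,s\ge0,\ s\to\infty).
\label{eq:rho}
\end{equation}

For $\tau_0=0$, the rate $\lambda$ enters $\rho$ with weight $b(\lambda)\,d\mm$, where $b(\lambda)=e^{\Phi(a)}\phi(a,\lambda)$. This weight changes sign. The zeros $0<\beta_1<\beta_2<\dots$ of $b$ are the Dirichlet eigenvalues on $[0,a]$. They are simple, and $b(0)>0$. By Cauchy's estimate the sine asymptotics can be differentiated. It follows that $\beta_j\sim(\pi j/a)^2$, that $b$ and $b'$ are bounded on $[0,\infty)$, and that
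\begin{equation}
|b(\lambda)|\ge c\,h/\sqrt\lambda\quad\text{if }\lambda\ge1,\ 0<h\le1\text{ and }|\log(\lambda/\beta_j)|\ge h\text{ for all }j .
\label{eq:blow}
\end{equation}

The value of the leak exponent enters through the spacing of the rates. Put $\gamma=1/\kappa=\frac12+\frac1{2\alpha}$, and read $\lambda^{-\gamma}=0$ if $\alpha=0$.

\begin{lemma}\label{lem:rates}
(a) If $\alpha>0$, then $\mm$ is atomic, with $O(\lambda^\gamma)$ atoms in $[0,\lambda]$.

(b) If $\alpha<\infty$, there is $C_1\ge2$ such that $\mm([t,te^h])\ge h/C_1$ whenever $t\ge C_1$ and $C_1t^{-\gamma}<h\le1$.
\end{lemma}

\begin{proof}
(a) The potential $U$ is bounded below, and the region where $U<\lambda$ lies in an interval of length $O(\lambda^{1/(2\alpha)})$. Sturm's oscillation theorem gives the count.

(b) Our assumptions give $|U(0)|+\int_0^X|U'|\le C_0X^{2\alpha}$ for $X\ge1$. Let $\bar\lambda\ge4C_0X^{2\alpha}$ be large, and let $\lambda\ge\bar\lambda/2$. The energy $E=\phi'^2+(\lambda-U)\phi^2$ has $E(0)=1$ and $|E'|\le2|U'|E/\lambda$ on $[0,X]$. On this interval, therefore,
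\[
e^{-1}\le E\le e,\qquad |\phi'|\le C,\qquad |\phi|\le C/\sqrt{\bar\lambda}.
\]
At $\lambda=\bar\lambda$, the identity $E=(\phi\phi')'+2(\lambda-U)\phi^2$ then gives $\int_0^{X/2}\phi^2\ge cX/\bar\lambda$.

Take $f=\zeta(x/X)\phi(x,\bar\lambda)$, where $\zeta$ is smooth, equals $1$ on $[0,\frac12]$ and vanishes beyond $1$. Then
\[
\|(H-\bar\lambda)f\|\le CX^{-1/2}\le C_2\sqrt{\bar\lambda}\,X^{-1}\|f\| .
\]
By Chebyshev's inequality, the interval $I$ of radius $2C_2\sqrt{\bar\lambda}/X$ about $\bar\lambda$ carries at least $3/4$ of $\int|\hat f|^2d\mm=\|f\|^2$. On $I$, the Cauchy-Schwarz inequality gives $|\hat f|^2\le C\|f\|^2X/\bar\lambda$. Hence $\mm(I)\ge c\bar\lambda/X$.

Choose $\bar\lambda=te^{h/2}$ and $X=\max\{1,8C_2/(h\sqrt{\bar\lambda})\}$. Then $I\subset[t,te^h]$ and $\bar\lambda/X\ge ch$. The condition $\bar\lambda\ge4C_0X^{2\alpha}$ holds if $C_1$ is large.
\end{proof}

\paragraph{From the noise to the ISI distribution. ---}

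The spectrum \eqref{eq:S} is nonlinear in $\rho$, and it has a removable singularity at $s=0$. To handle both, let $q=(1-\rho)/s$, the Laplace transform of the probability density $\mathrm{Prob}(T>t)$. Define
\begin{equation}
y=\Big(1+\frac1s\Big)^2\rho-\frac{s+1}{s^2},\qquad Z=1+\frac{y}{s+1}=\frac{(s+1)(1-q)}{s}.
\label{eq:y}
\end{equation}
Both functions are regular at $0$. Direct substitution gives
\begin{equation}
r=\frac yZ,\qquad 1-\frac r{s+1}=\frac1Z,\qquad S=\frac{1-|\rho|^2}{|1-q|^2}\ \text{ on the axis}.
\label{eq:ident}
\end{equation}
In the closed right half-plane, $|q|<1$ for $s\ne0$, while $Z(0)=\langle T^2\rangle/2$ and $Z(\infty)=1$. So $y$, $r$, $Z$ and $1/Z$ are bounded there, and $r\sim-1/s$ at infinity by \EqRef{eq:rho}. Since $S(0)=\mathrm{Var}(T)/Z(0)^2>0$, we also have $c\le S\le1$. For a fixed neuron, relative and absolute errors are thus comparable.

Suppose that a real rational function $\tilde y$ of degree $n$ is within $O(\eps)$ of $y$ on the axis. Put $\tilde r=\tilde y/[1+\tilde y/(s+1)]$. Then $R=1-|\tilde r|^2$ has degree at most $n+1$ in $\omega^2$. It is within $O(\eps)$ of $S$, and hence positive. Constant factors in $\eps$ do not affect our asymptotics at fixed $\sigma$, so for upper bounds it suffices to approximate $y$. Equivalently, it suffices to approximate $\rho$ within $O(\eps\min\{1,\omega^2\})$.

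\paragraph{Removing the fast rates. ---}

Let $\tau_0=0$ until Theorem~\ref{th:main} is proved. Put $K=(5L/a)^2$ and $\Lambda=8K$, and define
\begin{equation}
y_\Lambda(s)=\int_{[0,\Lambda]}\frac{(1-1/\lambda)^2\,b(\lambda)}{s+\lambda}\,d\mm(\lambda),\qquad \chi(s)=\frac1{1+(s/K)^{4M}} .
\label{eq:chi}
\end{equation}
The cutoff $\chi$ lies in $(0,1]$ for both real and imaginary $s$.

\begin{lemma}\label{lem:fast}
There are an integer $M=O(L)$ and a real rational function $R_1$ such that
\[
|y-\chi y_\Lambda-R_1|\le\eps\quad\text{on the axis}.
\]
The function $R_1$ vanishes at infinity, and its poles are simple and lie among those of $\chi$.
\end{lemma}

\begin{proof}
Split the integral in \EqRef{eq:weyl} at $\Lambda$. For $\lambda\le\Lambda$, the coefficient of $1/(s+\lambda)$ in $y-y_\Lambda$ is
\[
(1+1/s)^2b(-s)-(1-1/\lambda)^2b(\lambda),
\]
which vanishes at $s=-\lambda$. So $y-y_\Lambda$ is analytic in $|s|<\Lambda$. The growth bounds on $\theta$, $\phi$ and $\mm$ show that it is at most $e^{CL}$ on $|s|=4K$. It is at most $L^C$ on the axis.

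Let $P$ be its Taylor polynomial at $0$ of degree $M-1$. For $|s|\le2K$, the Taylor remainder is at most $2e^{CL}2^{-M}$. On the rest of the axis, $|P|\le2e^{CL}(|s|/K)^M$ and $\chi\le(K/|s|)^{4M}$. Thus $\chi\,|y-y_\Lambda-P|\le\eps/2$ on the whole axis if $M$ is a large multiple of $L$.

Take $R_1=\chi P-(1-\chi)(s+1)/s^2$. The only remaining error is $(1-\chi)(1+1/s)^2\rho$. For $|\omega|\le K/2$ it is $O(2^{-4M})$. For $|\omega|\ge K/2$ it is $O(e^{-5L/2})$, by \EqRef{eq:rho}.
\end{proof}

\paragraph{Construction of the embedding. ---}

By Lemma~\ref{lem:fast}, we only need to approximate $y_\Lambda$. If $\alpha=\infty$, it is already rational of degree $O(L)$, which proves Theorem~\ref{th:main} in that case. From now on let $\alpha<\infty$, and put $\lambda_-=\lambda_0L^\kappa$. By Lemma~\ref{lem:rates}(a), the rates below $\lambda_-$ contribute a rational function of degree $O(L)$. There are no such rates if $\alpha=0$.

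On $[\lambda_-,\Lambda]$ we first remove the sign changes of $b$. Let $k=O(L)$ be the least integer with $\beta_{2k}\ge\Lambda$, and set
\begin{equation}
\Pi(s)=\prod_{j=1}^k\frac{s+\beta_{2j-1}}{s+\beta_{2j}},\qquad\text{so that}\qquad \frac1{\Pi(-\lambda)}=1+\sum_{j=1}^k\frac{c_j}{\beta_{2j-1}-\lambda}.
\end{equation}
On the axis $|\Pi|\le1$. Because zeros and poles interlace, $c_j>0$ and $\sum_jc_j=\sum_j(\beta_{2j}-\beta_{2j-1})\le\beta_{2k}$. Consequently $b(\lambda)/\Pi(-\lambda)$ is nonnegative on $[0,\Lambda]$ and at most $\sup|b|+\beta_{2k}\sup|b'|$. The measure
\[
d\xi=(1-1/\lambda)^2\,\frac{b(\lambda)}{\Pi(-\lambda)}\,d\mm\quad\text{on }[\lambda_-,\Lambda]
\]
is therefore positive, with mass at most $L^C$. The contribution of this band to $y_\Lambda$ is
\begin{equation}
\Pi(s)\int\frac{d\xi}{s+\lambda}+\int\frac{\Pi(-\lambda)-\Pi(s)}{s+\lambda}\,d\xi .
\label{eq:split}
\end{equation}
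By partial fractions, the second term is rational of degree at most $k$. Its coefficients are finite because $d\xi/d\mm$ vanishes at each $\beta_{2j}$.

For the first term we use rational Gauss quadrature, in the manner of Gonchar \cite{Gonchar78}. Zolotarev's theorem, in the form of Corollary~3.2 and Theorem~3.3 of \cite{BT}, provides a real rational function $B$ of degree at most $n$ with $|B|=1$ on the axis and
\begin{equation}
\max_{[\lambda_-,\Lambda]}B^2\le4\exp\big[-\pi^2n/\log(4\Lambda/\lambda_-)\big].
\end{equation}
Let $Q$ be its denominator. Gauss quadrature for $d\xi/Q^2$ gives a positive measure $\tilde\xi$ with at most $n+1$ atoms in $[\lambda_-,\Lambda]$. It agrees with $\xi$ on $p/Q^2$ for every polynomial $p$ of degree at most $2n+1$. These functions include $1$ and $[1-B(\lambda)^2/B(-s)^2]/(s+\lambda)$. Hence, on the axis,
\[
\Big|\int\frac{d(\xi-\tilde\xi)}{s+\lambda}\Big|\le\frac{2\,\xi(\mathbb R)}{\lambda_0}\max_{[\lambda_-,\Lambda]}B^2 .
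\]
This is at most $\eps$ for
\[
n=\big\lceil\pi^{-2}(L+C\log L)\log(4\Lambda/\lambda_-)\big\rceil=\pi^{-2}(2-\kappa)L\log L+O(L).
\]
All other pieces have total degree $O(L)$. Since $2-\kappa=2/(1+\alpha)$, the upper bound in \EqRef{eq:main} follows.

\paragraph{Why can no embedding do better? ---}

A spectrum carries no phase, so an approximation of $S$ need not yield one of $y$. We work directly with $R$ instead. Consider any embedding of dimension $d$ with $|R-S|\le\eps$. As a function of $s$, $R$ has at most $d$ poles in the left half-plane. A \emph{Blaschke product} will mean a rational function that is analytic in that half-plane and has modulus one on the axis. Its degree is the number of its zeros there.

\emph{Step 1: an analytic function with few zeros.} On the axis put $g(s)=r(-s)/Z(s)$. This function is real-analytic in $\omega$, and $g\sim1/s$ at infinity. It therefore has finitely many zeros and approaches $0$ along finitely many directions. Choose a unit complex number $\upsilon$ such that $-\upsilon$ is not one of these directions. Then there is $c_0>0$ such that, for all small $t>0$,
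\begin{equation}
|g+t\upsilon|\ge c_0(|g|+t)\quad\text{on the axis, including }\infty .
\end{equation}
In particular, the winding number of $g+t\upsilon$ does not depend on $t$. Take $t=2\eps/c_0$ and define, in the closed left half-plane,
\begin{equation}
D_0(s)=r(-s)-\frac{1-R(s)}{s+1}+t\upsilon .
\end{equation}
On the axis $1-S=r(s)r(-s)=yg$. So \EqRef{eq:ident} gives
\begin{equation}
|D_0-g-t\upsilon|\le\eps\le\tfrac12|g+t\upsilon|,\qquad yD_0=1-R+O(\eps).
\label{eq:D0}
\end{equation}
Thus $D_0$ has no zero on the extended axis, its winding number is independent of $\eps$, and $c|g|\le|D_0|\le C$ there.

Let $B_0$ be the Blaschke product whose zeros are the left poles of $R$ together with $-1$, and put $D=B_0D_0$. By the argument principle, $D=B_1D_1$, where $B_1$ is a Blaschke product of degree at most $d+C$. The factor $D_1$ is continuous and has no zero on the closed half-plane, including $\infty$. So $\log|D_1|$ is the Poisson integral of $\log|D_0|\ge\log|g|-C$. The function $\log|(1-s)g|$ is locally integrable on the axis and bounded near infinity. It follows that
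\begin{equation}
|D_1(-\lambda)|\ge c/\lambda\qquad(\lambda\ge1).
\label{eq:outer}
\end{equation}

\emph{Step 2: a small positive integral.} Lemma~\ref{lem:fast} and \EqRef{eq:D0} give, on the axis,
\begin{equation}
\chi y_\Lambda D=B_0(1-R)-R_1D+O(\eps).
\label{eq:lin}
\end{equation}
Let $B_2$ be the real Blaschke product whose zeros are the left poles of $\chi$, and let
\[
B_3(s)=\prod_{\beta_j\le\Lambda}\frac{\beta_j+s}{\beta_j-s}.
\]
Multiply \EqRef{eq:lin} by $\overline{D(\bar s)}\,B_2^2B_3/(1-s)^2$ and integrate along the axis. The first two terms on the right become analytic in the left half-plane and are $O(|s|^{-2})$, so their integrals vanish. Cauchy's formula on the left yields
\begin{equation}
\int_{[0,\Lambda]}\chi(\lambda)\,|D(-\lambda)|^2B_2(-\lambda)^2\,B_3(-\lambda)b(\lambda)\,\frac{(1-1/\lambda)^2}{(1+\lambda)^2}\,d\mm=O(\eps).
\end{equation}
The integrand is nonnegative, because $B_3(-\lambda)$ has the sign of $b(\lambda)$. Restrict the integral to $[2,K]$, where $\chi\ge1/2$, and use $|B_3|\ge B_3^2$ and \EqRef{eq:outer}. For $\mathcal B=B_1B_2B_3$ we obtain
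\begin{equation}
\int_{[2,K]}|\mathcal B(-\lambda)|^2\,|b(\lambda)|\,d\mm\le\eps L^C,\qquad \deg\mathcal B\le d+O(L).
\label{eq:small}
\end{equation}

\emph{Step 3: many separated points where $\mathcal B$ is small.} Put $\Delta=\pi^2/(L-\sqrt L)$, and define windows $I_j=[t_j,t_je^{h_j}]$ by
\[
t_0=C_1L^\kappa,\qquad h_j=L^{-2}+C_1t_j^{-\gamma},\qquad t_{j+1}=t_je^{h_j+\Delta}.
\]
Keep the windows contained in $[2,K]$. There are $O(L\log L)$ of them. If $\alpha>0$, then $t_j^{-\gamma}\le L^{-1}e^{-\gamma j\Delta}$. So $\sum_jh_j=O(1)$ in all cases, and the number of windows is at least $[\log(K/t_0)-C]/\Delta$.

Discard every window within logarithmic distance $\Delta/3$ of a zero of $b$. Each zero removes at most one window, and only $O(L)$ zeros are involved. The number of windows left is
\begin{equation}
n\ge\pi^{-2}(2-\kappa)L\log L-O(L).
\label{eq:count}
\end{equation}
On each of them $|b|\ge L^{-C}$ by \EqRef{eq:blow}, and $\mm(I_j)\ge L^{-C}$ by Lemma~\ref{lem:rates}(b). By \EqRef{eq:small}, each contains a point $z_j$ with $|\mathcal B(-z_j)|\le\sqrt\eps\,L^C$.

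\emph{Step 4: counting zeros.} Let $P_j(s)=\prod_{k\ne j}(s+z_k)/(s-z_k)$. The numbers $\log z_j$ are at least $\Delta$ apart, and $\int_0^\infty\log\coth(x/2)\,dx=\pi^2/4$. Therefore
\[
|P_j(-z_j)|\ge\prod_{k\ge1}\tanh^2(k\Delta/2)\ge e^{-\pi^2/(2\Delta)}=\sqrt\eps\,e^{\sqrt L/2}.
\]
On the axis, the interpolant
\[
\mathcal I(s)=\sum_j\mathcal B(-z_j)\,\frac{P_j(s)}{P_j(-z_j)}
\]
then satisfies $|\mathcal I|\le nL^Ce^{-\sqrt L/2}<1=|\mathcal B|$. By Rouch\'e's theorem, $\mathcal B-\mathcal I$ has exactly $\deg\mathcal B$ zeros in the left half-plane. It vanishes at the $n$ points $-z_j$, so $\deg\mathcal B\ge n$. With Eqs.~\eqref{eq:small} and \eqref{eq:count}, this completes the proof of Theorem~\ref{th:main}. \hfill$\square$

\paragraph{Refractory neurons. ---}

A refractory period adds ripples of fixed spacing to the spectrum. The embedding must follow them until their amplitude drops below $\eps$, and this eventually costs more than the leak does.

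\begin{theorem}\label{th:ref}
For a fixed neuron with $\tau_0>0$ and leak exponent $\alpha\in[0,\infty]$, as $\eps\to0$,
\begin{equation}
d(\eps)\sim\frac{\tau_0\,\sigma^2}{\pi(\vthr-\vres)^2}\,L^2 .
\end{equation}
\end{theorem}

It is known that approximating a delay $\tau$ on a band $|\omega|\le\Omega$ takes a degree of about $\tau\Omega/\pi$ \cite{Glover,Jawecki}. We need the following version.

\begin{lemma}\label{lem:delay}
Fix $\tau,\delta>0$. For $\Omega\ge1$ there is a real rational function $\mathcal E$ of degree at most $(1+\delta)\tau\Omega/\pi+O(\log(\Omega/\eps))$, with $|\mathcal E|=1$ on the axis, such that $|\mathcal E-e^{-\tau s}|\le\eps\min\{1,\omega^2\}$ for $|\omega|\le\Omega$.
\end{lemma}

\begin{proof}
Let $\Omega'$ be the first multiple of $2\pi/\tau$ above $(1+\delta)\Omega$. The function $\tanh(\tau s/2)$ is uniformly bounded on $|s|=\Omega'$ and has $\tau\Omega'/\pi$ simple poles inside. After their principal parts are subtracted, the remainder is odd, analytic and $O(\Omega)$ in the disc.

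Replace this remainder by its Taylor polynomial of degree $M-1$, and restore the principal parts. We get a real odd rational function $f$, with error $O(\Omega\,|\omega/\Omega'|^M)$ for $|\omega|\le\Omega$. Take $\mathcal E=(1-f)/(1+f)$ and $M=O(\log(\Omega/\eps))$. The claim follows because $f$ is imaginary on the axis, where $z\mapsto(1-z)/(1+z)$ is $2$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ref}]
Put $\Omega=2L^2/a^2=\sigma^2L^2/(\vthr-\vres)^2$, and write $\rho=e^{-s\tau_0}\rho_1$. The construction for $\tau_0=0$ gives a real rational $\tilde\rho_1$ of degree $O(L\log L)$ within $O(\eps\min\{1,\omega^2\})$ of $\rho_1$. By \EqRef{eq:rho}, $|\rho_1|=O(\eps)$ for $|\omega|\ge\Omega$. With $\mathcal E$ from Lemma~\ref{lem:delay}, the product $\mathcal E\tilde\rho_1$ is therefore within $O(\eps\min\{1,\omega^2\})$ of $\rho$ on the whole axis. This gives $d(\eps)\le(1+\delta+o(1))\tau_0\Omega/\pi$.

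For the lower bound, \EqRef{eq:ident} gives at large $\omega$
\begin{equation}
S-\frac{\omega^2}{1+\omega^2}=-\frac{2\omega^2}{1+\omega^2}\,\mathrm{Re}\,\frac{\rho}{i\omega-1}+O(|\rho|^2).
\label{eq:ripple}
\end{equation}
By \EqRef{eq:rho}, the continuous argument of $\rho/(i\omega-1)$ is $-\tau_0\omega+O(\sqrt\omega)$. So this ratio is real, with alternating signs, at $(1-\delta)\tau_0\Omega/\pi-O(L)$ increasing frequencies in $[C,(1-\delta)\Omega]$. At these frequencies the first term in \EqRef{eq:ripple} dominates both $\eps$ and the remainder. Hence $R-\omega^2/(1+\omega^2)$ also alternates in sign. Its numerator has degree at most $d+1$ in $\omega^2$, so $d\ge(1-\delta)\tau_0\Omega/\pi-O(L)$. Let $\delta\to0$.
\end{proof}

\paragraph{The limit of regular firing. ---}

So far the neuron was fixed as $\eps\to0$. We now reverse the order of limits in the drift-dominated regime, where $\eta$ is far from white \cite{Vinci}.

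\begin{theorem}\label{th:weak}
Let $\alpha<\infty$, $\tau_0\ge0$ and $\inf(F+\mu)>0$, and keep all parameters except $\sigma$ fixed. Then both $\liminf_{\sigma\to0}d(\eps)$ and $\limsup_{\sigma\to0}d(\eps)$ are asymptotic to $2/(\pi\eps)$ as $\eps\to0$.
\end{theorem}

\begin{proof}
We first find the limiting spectrum. As $\sigma\to0$, one has $\langle T\rangle\to\tau_0+\int_{\vres}^{\vthr}(F+\mu)^{-1}dv$ and $\mathrm{Var}\,T\sim\sigma^2\int_{\vres}^{\vthr}(F+\mu)^{-3}dv$ \cite{Arecchi}. So the coefficient of variation $c_v$ is of exact order $\sigma$. Also $U=(F+\mu)^2/(2\sigma^2)+F'/2\ge c/\sigma^2$, with $c$ independent of $\sigma$. Hence $c_v\lambda_0\to\infty$.

Apply \EqRef{eq:weyl} to $\psi'/\psi$ with the Dirichlet point moved to $x$, which can only raise $\lambda_0$. Integration over $x\in[0,a]$ gives the known representation \cite{Kent}
\[
-\log\rho(s)=s\tau_0+\int\frac{s\,d\mathfrak n(\lambda)}{\lambda(\lambda+s)},
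\]
where $\mathfrak n$ is a positive measure on $[\lambda_0,\infty)$. In the units $\nu_0=1$ we have $c_v^2=2\int\lambda^{-3}d\mathfrak n$. With $z=c_v^2\omega^2$, it follows that
\[
\frac{z}{1+z/(c_v\lambda_0)^2}\le-\log|\rho(i\omega)|^2\le z .
\]
So $(1-|\rho|^2)/(1-e^{-z})\to1$ uniformly in $\omega$.

Next, $q$ and $(1-q)/s$ are the transforms of $\mathrm{Prob}(T>t)$ and $\langle(T-t)_+\rangle$. Both functions of $t$ converge in $L^1$, because $T\to1$ in mean square. Thus $Z$ converges uniformly on the axis to its value for $\rho=e^{-s}$, which is bounded away from zero. By \EqRef{eq:ident}, uniformly in $\omega$,
\begin{equation}
S=[1+o(1)]\,c_v^2\,\frac{1-e^{-z}}{z}\,G(\omega),\qquad G(\omega)=\frac{\omega^4}{|i\omega-1+e^{-i\omega}|^2}.
\label{eq:weak}
\end{equation}

At large $\omega$, $G/\omega^2=1+2\omega^{-1}\sin\omega+O(\omega^{-2})$. Fix $\delta>0$, and let $R$ have relative error $\eps$. For small $\sigma$, the function $R/(c_v^2\omega^2)-1$ has sign $(-1)^k$ at $\omega=(k+\frac12)\pi$, for all such points between a constant depending on $\delta$ and $2(1-\delta)/\eps$. Counting zeros gives $d\ge2(1-\delta)/(\pi\eps)-O(1)$.

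For the upper bound, take $\chi$ as in \EqRef{eq:chi}, now with $K=2(1+\delta)^2/\eps$ and $M$ a large multiple of $L$. Take $\mathcal E$ from Lemma~\ref{lem:delay} with $\tau=1$, $\Omega=(1+\delta)K$ and accuracy $\eps^2$. Then $|\chi\mathcal E-e^{-s}|$ is $O(\eps^2\min\{1,\omega^2\})$ for $|\omega|\le2(1+\delta)/\eps$, and at most $1+O(\eps^2)$ beyond. Replacing $e^{-s}$ by $\chi\mathcal E$ therefore changes $G$ by a relative error of at most $\eps/(1+\delta)+O(\eps^2)$. The result has degree at most $2(1+\delta)^4/(\pi\eps)+O(L)$ in $\omega^2$.

Finally, $(1+z)(1-e^{-z})/z$ is a positive $C^\infty$ function of $1/(1+z)\in[0,1]$. By Jackson's theorem, $(1-e^{-z})/z$ has a rational approximant of relative error $\eps^2$ and degree $o(1/\eps)$. Insert both approximants in \EqRef{eq:weak}, and let $\sigma$, $\eps$ and $\delta$ tend to zero in this order.
\end{proof}

In this limit, relative and absolute errors are no longer comparable. Equation~\eqref{eq:weak} implies that $S-(1-e^{-z})\to0$ uniformly. Let $H_d$ be the best uniform error in approximating $e^{-z}$ on $[0,\infty)$ by a rational function of degree $d$. The best \emph{absolute} error with $d$ variables then lies asymptotically between $H_d$ and $2H_d$, since adding $H_d$ makes the best approximant of $1-e^{-z}$ nonnegative. It is known that $H_2\simeq7.4\times10^{-3}$ \cite{Cody} and that $H_d^{1/d}\to1/9.289\ldots$ \cite{GR}. Two variables can thus match the whole limiting spectrum to within $1.5\%$ of the Poisson level, consistent with the good fits in \cite{Vinci}. The relative error, which is what the network spectrum inherits, falls only as $2/(\pi d)$.

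\paragraph{Conclusions. ---}

The cost of embedding finite-size noise follows a sharp law in each of three regimes, set by the leak, by the refractory period and by the regularity of firing. For a leaky neuron without refractoriness, the number of relaxation rates below the cutoff is of order $L^2$. They can be compressed into $\pi^{-2}L\log L+O(L)$ OU variables, and no OU embedding does better.

The closest work is \cite{Vinci,Vellmer}, where embeddings of small fixed dimension are fitted. To our knowledge, neither a convergence rate nor a lower bound was available for the spectrum \eqref{eq:S}. Mode counts have recently been studied for Gaussian baths. The results include general upper bounds \cite{Huang}, a bound of order $L^2$ for sectorial baths with lower bounds for gapless ones \cite{Impurity}, and the exact optimum for a $1/|\omega|$ spectrum on a finite band \cite{Xiang}.

Several of our tools are classical. The dependence of rational approximation rates on the type of a singularity goes back to Gonchar \cite{Gonchar67}, and the cost $L/\pi^2$ per $e$-fold for positive weights comes from Zolotarev's problem \cite{BT}. Testing against Blaschke products is the duality behind Hankel-norm approximation \cite{AAK}, and Step~4 uses Carleson's separation product \cite{Carleson}. Errors of order $1/d$ are familiar for delay systems \cite{Glover}. What the present problem adds is a spectrum that is nonlinear in the ISI law, weights of alternating sign, and discrete rates whose spacing changes the leading constant.

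Our results concern the stationary spectrum and linear embeddings. They leave open the conjecture of \cite{Vinci} about out-of-equilibrium dynamics. They are also asymptotic: the $O(L)$ term in \EqRef{eq:main} depends on the neuron and may dominate at the accuracy of a typical simulation.

\end{document}
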